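\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rbar}{\bar{\R}}
\newcommand{\RT}{\R_{\le T}}
\newcommand{\xs}{\mathrm{x}}
\newcommand{\us}{\mathrm{u}}
\newcommand{\vs}{\mathrm{v}}
\newcommand{\ws}{\mathrm{w}}
\newcommand{\ds}{\mathrm{d}}
\newcommand{\Xs}{\mathrm{X}}
\newcommand{\Us}{\mathrm{U}}
\newcommand{\Ds}{\mathrm{D}}
\newcommand{\JRA}{J_{\mathrm{RA}}}
\newcommand{\VRA}{V_{\mathrm{RA}}}

\title{A Short Proof of the Two-Player Value Decomposition Theorem in Hamilton-Jacobi Reachability}
\author{Claude}
\date{Autonomous unpublished manuscript}

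\begin{document}
\maketitle

\begin{abstract}
Hamilton-Jacobi reachability (HJR) describes control tasks under an adversarial disturbance through the value functions of differential games.
Hirsch, Sharpless, and Herbert recently proved that, in continuous time and on a finite horizon, the value function of a reach-avoid task followed by a downstream task is itself a reach-avoid value function.
Their theorem assumes continuous data, a past-independent downstream task, and a monotonicity condition.
This note gives a shorter proof under the same hypotheses.
The idea is to let the disturbance restart the composite game, rather than begin the downstream game, when the target is first reached.
This places the composite value between two reach-avoid values without any use of monotonicity.
Monotonicity then says that the composite task is no easier than the downstream task, which makes the two bounds equal.
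The proof needs no error terms, no rescaling of the payoffs, and no continuity of value functions.
We also shorten the proof of the same authors' extension to finite conjunctions and disjunctions of such tasks with a shared constraint.
\end{abstract}

\section{Introduction}
Hamilton-Jacobi reachability (HJR) encodes the problem of reaching a target, while avoiding obstacles and resisting a disturbance, in the value function of a differential game \cite{mitchell,margellos,fisac}.
A recent line of work treats more complex tasks by expressing their value functions through those of the basic ones.
This was done for one player in \cite{dual,bellman}.
With an adversary, sequential tasks were studied in \cite{chen}, two dual-objective tasks in \cite{dosing}, and tasks joined at a fixed time in \cite{gra}.

Hirsch, Sharpless, and Herbert \cite{source} proved a general two-player rule for a reach-avoid task followed by a continuous, past-independent downstream task.
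Under a monotonicity condition, the composite value is the value of a single reach-avoid problem, whose target function is the minimum of the original target function and the downstream value.
Their proof, the only one we know, rescales the payoffs and joins near-optimal strategies for the reach-avoid game and the downstream game.
It then estimates the resulting payoff in three cases, with monotonicity controlling what happens after the switch.

In this note we take monotonicity out of the game argument.
If a trajectory completes the composite task, then it still completes that task when the clock is restarted at its first visit to the target.
This is true for every downstream task.
We therefore let the disturbance restart the \emph{composite} game at that visit.
The outcome is an upper bound on the composite value, proved by one chain of implications at a fixed threshold.
The matching lower bound is a single chain of inequalities.
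Monotonicity is used once, at the end, to see that the bounds agree.

Several ingredients come from earlier work.
Restricting and joining non-anticipative strategies is the classical method of dynamic programming for games \cite{elliott,evans}.
Switching strategies at a hitting time was used for value decomposition in \cite{dosing}, and switching when the target function first reaches a fixed level is the rule of \cite{source}.
Our lower bound is a condensed form of the corresponding argument in \cite{source} (see also \cite{chen}).
Our upper bound appears, as an equality, within the proof of Theorem~2 of \cite{source}, where it is deduced from the decomposition rule.
The contribution here is to reverse that order: the bound has a short direct proof, and the rule follows from it at once.
No result of these papers is used in our proofs.

~\\
\noindent\textbf{Notation:}
We write $\Rbar=[-\infty,\infty]$, $\RT=(-\infty,T]$, and $[N]=\{1,\dots,N\}$.
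For functions $a$ and $b$ on $\R$, the concatenation $a\oplus_s b$ equals $a$ on $(-\infty,s)$ and $b$ on $[s,\infty)$.

\section{Setup and Background}
We work in the setting of \cite{source,gra} and keep its notation.

\subsection{Dynamics}
The state $\xs$ is driven by a control $\us$ and a disturbance $\ds$ according to
\begin{equation}\label{eqn:dynamics}
\dot{\xs}(t)=f(\xs(t),\us(t),\ds(t),t),
\end{equation}
where $f:\R^n\times\mathcal{U}\times\mathcal{D}\times\R\to\R^n$.
The following is a standing assumption.

\begin{assumption}\label{assumption:dynamics}
The input sets $\mathcal{U}\subset\R^{p_1}$ and $\mathcal{D}\subset\R^{p_2}$ are non-empty and compact.
The function $f$ is continuous in $(x,u,d)$ and measurable in $t$.
Uniformly in $(u,d,t)$, it has at most linear growth in $x$ and is Lipschitz in $x$ on compact sets.
\end{assumption}

\subsection{Signals and trajectories}
Let $\Us$ and $\Ds$ be the sets of measurable maps from $\R$ to $\mathcal{U}$ and to $\mathcal{D}$, respectively.
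For $\us\in\Us$ and $\ds\in\Ds$, equation \eqref{eqn:dynamics} has a unique Carath\'eodory solution $\xs_{x,t}^{\us,\ds}:\R\to\R^n$ passing through $x$ at time $t$ \cite{friedman}.
We use one consequence of uniqueness, without further mention: two trajectories coincide on a closed interval if they meet at some time in it and their inputs agree a.e.\ on it.

\subsection{Performance functionals}
Fix a horizon $T\in\R$.
Let $\Xs$ be the space of continuous maps $\R\to\R^n$, with uniform convergence on compact sets.
A performance functional is a map $J:\Xs\times\RT\to\Rbar$, where $J(\xs,t)$ is the score of $\xs$ for a task begun at time $t$.

\begin{definition}
A performance functional $J$ is \textbf{past-independent} if $J(\xs,t)$ depends on $\xs$ only through its restriction to $[t,\infty)$.
\end{definition}

Given a continuous constraint function $q:\R^n\times\RT\to\R$, we abbreviate
\begin{equation*}
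Q(\xs,t,s)=\min_{\tau\in[t,s]}q(\xs(\tau),\tau),\qquad t\le s\le T.
\end{equation*}
For any target function $\rho:\R^n\times\RT\to\Rbar$, the reach-avoid functional is
\begin{equation*}
\JRA[\rho,q;T](\xs,t)=\sup_{s\in[t,T]}\min\{\rho(\xs(s),s),Q(\xs,t,s)\}.
\end{equation*}
In \cite{source} this is written with a maximum, because the target functions that occur are known to be continuous \cite[Lemma~1]{gra}.
The two definitions then agree.
Writing a supremum spares us any need for that fact.

\subsection{Differential games and value functions}
\begin{definition}
A strategy $\delta:\Us\to\Ds$ is \textbf{non-anticipative} if, for every $\theta\in\R$, controls that agree a.e.\ on $(-\infty,\theta]$ are sent to disturbances that agree a.e.\ on $(-\infty,\theta]$.
\end{definition}

Let $\Delta$ be the set of these strategies, and write $\xs_{x,t}^{\us,\delta}$ for $\xs_{x,t}^{\us,\delta(\us)}$.
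The value function of $J$ is
\begin{equation}\label{eqn:value}
V[J](x,t)=\inf_{\delta\in\Delta}\sup_{\us\in\Us}J(\xs_{x,t}^{\us,\delta},t),
\end{equation}
and we put $\VRA[\rho,q;T]=V[\JRA[\rho,q;T]]$.
Note that $V[J]$ is non-decreasing in $J$, and so $\VRA[\rho,q;T]$ is non-decreasing in $\rho$.

\section{Decomposition Theorems}

\subsection{A reach-avoid task followed by a downstream task}
Let $J_0$ be the performance functional of the downstream task.
The monotonicity condition of \cite{source} requires that
\begin{align}\label{eqn:monotonicity}
&\min\{Q(\xs,t,s_1),J_0(\xs,s_1)\}\nonumber\\
&\qquad\ge\min\{Q(\xs,t,s_2),J_0(\xs,s_2)\}
\end{align}
for all $\xs\in\Xs$ and all $t\le s_1\le s_2\le T$.

\begin{theorem}\label{thm:main}
Let $r,q:\R^n\times\RT\to\R$ be continuous, and let $J_0:\Xs\times\RT\to(-\infty,\infty]$ be continuous and past-independent.
Set $\tilde r=\min\{r,V[J_0]\}$ and
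\begin{equation}\label{eqn:composite}
J(\xs,t)=\max_{s\in[t,T]}\min\{r(\xs(s),s),Q(\xs,t,s),J_0(\xs,s)\}.
\end{equation}
Then $J$ is real-valued, continuous, and past-independent, and
\begin{equation}\label{eqn:bounds}
\VRA[\tilde r,q;T]\le V[J]\le\VRA[\min\{r,V[J]\},q;T].
\end{equation}
Moreover,
\begin{equation}\label{eqn:decomposition}
V[J]=\VRA[\tilde r,q;T]
\end{equation}
under any one of the following conditions, each of which implies the next:
\begin{itemize}
\item[(a)] the monotonicity condition \eqref{eqn:monotonicity} holds;
\item[(b)] $J\le J_0$;
\item[(c)] $\min\{r,V[J]\}\le V[J_0]$.
\end{itemize}
\end{theorem}
\begin{proof}
The proof is in Section~\ref{sec:proof-main} of the appendix.
\end{proof}

With condition (a), this is Theorem~1 of \cite{source}.
The two outer terms in \eqref{eqn:bounds} differ only in the value that is credited at the target.
In the lower bound, the controller must begin the downstream task on the spot.
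In the upper bound, it may begin the whole task afresh.
Condition (c) says that the second option is worth no more than the first.

\subsection{Conjunctions and disjunctions of such tasks}
A \textbf{lattice term function} is a map $p:\Rbar^N\to\Rbar$ built from the coordinate maps by finitely many minima and maxima.
By the distributive law, it can be written as
\begin{equation}\label{eqn:normal-form}
p(z)=\max_{A\in\mathcal{A}}\min_{j\in A}z_j
\end{equation}
for a non-empty family $\mathcal{A}$ of non-empty subsets of $[N]$.
The next statement contains Theorem~2 of \cite{source}.

\begin{theorem}\label{thm:lattice}
For each $i\in[N]$, let $r_i$, $q$, and $J_{0,i}$ be as in Theorem~\ref{thm:main}, with $q$ common to all $i$, and let $J_i$ be the corresponding functional \eqref{eqn:composite}.
For a lattice term function $p$, set
\begin{align*}
J&=p(J_1,\dots,J_N),\\
K_i&=p(J_1,\dots,J_{i-1},J_{0,i},J_{i+1},\dots,J_N).
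\end{align*}
Then $J$ is continuous and past-independent.
Suppose also that $J_i\le J_{0,i}$ for all $i$, as is the case when every $J_{0,i}$ satisfies \eqref{eqn:monotonicity}.
Then
\begin{equation*}
V[J]=\VRA\Big[\max_{i\in[N]}\min\{r_i,V[K_i]\},q;T\Big].
\end{equation*}
\end{theorem}
\begin{proof}
The proof is in Section~\ref{sec:proof-lattice} of the appendix.
\end{proof}

\section{Applying the Theorems to Specific Tasks}
For the three tasks treated in \cite{source}, with continuous target and constraint functions, condition (b) can be checked by inspection.
\begin{enumerate}
\item[(1)] \emph{Sequential reach-avoid.}
Targets $r_1,\dots,r_N$ are to be reached in order, with the constraint $q_i$ in force on the $i$-th leg.
Let $J_0$ be the functional for legs $2,\dots,N$.
If $q_1\le q_2$, deleting the first arrival time from a schedule for the full task leaves a schedule for the downstream task whose score is no lower.
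Hence $J\le J_0$.
\item[(2)] \emph{Unordered reach-avoid.}
Take $p=\min$ and $J_{0,i}\equiv\infty$ in Theorem~\ref{thm:lattice}.
The inequalities $J_i\le J_{0,i}$ are automatic.
\item[(3)] \emph{Reach always-avoid.}
Take $J_0(\xs,t)=Q(\xs,t,T)$.
Then $J(\xs,t)$ is the minimum of $\max_{s\in[t,T]}r(\xs(s),s)$ and $J_0(\xs,t)$, so $J\le J_0$.
\end{enumerate}

\section{Role of the Monotonicity Condition}
Counter-Example~1 of \cite{source} shows that \eqref{eqn:decomposition} can fail if no condition is imposed.
Theorem~\ref{thm:main} locates the failure.
There must be a state and time at which $V[J_0]<\min\{r,V[J]\}$.
At such a point the target has been reached, but the controller does better by postponing the downstream task to a later visit.

Condition (c) is strictly weaker than monotonicity.
For instance, if $q\equiv1$ and $r(x,s)=J_0(\xs,s)=\tanh s$, then $V[J_0]=r$, so (c) holds while \eqref{eqn:monotonicity} fails.

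\appendix
\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof-main}

\begin{proof}
[Part 1: regularity]
The right side of \eqref{eqn:composite} involves $\xs$ only on $[t,\infty)$, so $J$ is past-independent.
Substituting $s=t+a(T-t)$ and $\tau=t+b(s-t)$ gives
\begin{equation*}
J(\xs,t)=\max_{a\in[0,1]}\min_{b\in[0,1]}F(\xs,t,a,b),
\end{equation*}
where $F=\min\{r(\xs(s),s),q(\xs(\tau),\tau),J_0(\xs,s)\}$ is real-valued and jointly continuous.
Maximizing or minimizing over a fixed compact set preserves both properties, so $J$ has them too.

\medskip
\noindent[Part 2: the bounds \eqref{eqn:bounds}]
Fix $x\in\R^n$ and $t\le T$.

\smallskip
\emph{Lower bound.}
Take $\delta\in\Delta$, $\us\in\Us$, and $s\in[t,T]$, and put $\xs=\xs_{x,t}^{\us,\delta}$ and $y=\xs(s)$.
The strategy $\gamma(\vs)=\delta(\us\oplus_s\vs)$ is non-anticipative because $\delta$ is.
For each $\vs\in\Us$, the trajectory $\xs_\vs=\xs_{x,t}^{\us\oplus_s\vs,\delta}$ equals $\xs$ on $[t,s]$ and equals $\xs_{y,s}^{\vs,\gamma}$ on $[s,\infty)$.
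Since $J_0$ is past-independent, $V[J_0](y,s)\le\sup_\vs J_0(\xs_\vs,s)$.
Therefore
\begin{align*}
&\min\{\tilde r(y,s),Q(\xs,t,s)\}\\
&\quad\le\sup_{\vs\in\Us}\min\{r(y,s),Q(\xs_\vs,t,s),J_0(\xs_\vs,s)\}\\
&\quad\le\sup_{\ws\in\Us}J(\xs_{x,t}^{\ws,\delta},t).
\end{align*}
Now take the supremum over $s$ and $\us$, and then the infimum over $\delta$.

\smallskip
\emph{Upper bound.}
Take a real $c<V[J](x,t)$ and any $\alpha\in\Delta$.
It suffices to find a control $\us$ with
\begin{equation}\label{eqn:goal}
\JRA[\min\{r,V[J]\},q;T](\xs_{x,t}^{\us,\alpha},t)\ge c.
\end{equation}
For each $(y,s)\in\R^n\times\RT$, use \eqref{eqn:value} to pick $\beta_{y,s}\in\Delta$ such that
\begin{equation}\label{eqn:beta}
V[J](y,s)<c\ \Longrightarrow\ J(\xs_{y,s}^{\us,\beta_{y,s}},s)<c\ \text{ for all }\us.
\end{equation}
Given $\us$, let $\sigma$ be the first time in $[t,T]$ at which $r\ge c$ along $\xs_{x,t}^{\us,\alpha}$, and let $y$ be the state at that time.
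(These times form a closed set, since $r$ is continuous.)
Define
\begin{equation*}
\delta(\us)=\alpha(\us)\oplus_\sigma\beta_{y,\sigma}(\us),
\end{equation*}
or $\delta(\us)=\alpha(\us)$ if there is no such time.

This $\delta$ is non-anticipative.
Indeed, if two controls agree a.e.\ up to time $\theta$, then their trajectories under $\alpha$ agree on $[t,\theta]$.
So either neither control causes a switch by time $\theta$, or both cause it at the same $(y,\sigma)$.
Up to time $\theta$, both are thus answered by one and the same non-anticipative strategy, namely $\alpha$ or $\alpha(\cdot)\oplus_\sigma\beta_{y,\sigma}(\cdot)$.

Since $c<V[J](x,t)$, there is a control $\us$ such that $\xs=\xs_{x,t}^{\us,\delta}$ has $J(\xs,t)>c$.
Hence, for some $s\in[t,T]$,
\begin{equation}\label{eqn:witness}
\min\{r(\xs(s),s),Q(\xs,t,s),J_0(\xs,s)\}\ge c.
\end{equation}
Until the switch, $\xs$ follows $\xs_{x,t}^{\us,\alpha}$ and has $r<c$.
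So the switch does occur, at a point $(y,\sigma)$ with $\sigma\le s$.
Splitting $[t,s]$ at $\sigma$ in \eqref{eqn:witness} gives
\begin{equation*}
Q(\xs,t,\sigma)\ge c\qquad\text{and}\qquad J(\xs,\sigma)\ge c.
\end{equation*}
On $[\sigma,\infty)$ we have $\xs=\xs_{y,\sigma}^{\us,\beta_{y,\sigma}}$, so the past-independence of $J$ and \eqref{eqn:beta} force $V[J](y,\sigma)\ge c$.
Also $r(y,\sigma)\ge c$, and $\xs=\xs_{x,t}^{\us,\alpha}$ on $[t,\sigma]$.
Thus the time $\sigma$ yields \eqref{eqn:goal}.

\medskip
\noindent[Part 3: equality]
Taking $s_1=t$ in \eqref{eqn:monotonicity} shows that every term of the maximum in \eqref{eqn:composite} is at most $J_0(\xs,t)$, so (a) implies (b).
Condition (b) gives $V[J]\le V[J_0]$, and hence (c).
Under (c) we have $\min\{r,V[J]\}\le\tilde r$, so the right side of \eqref{eqn:bounds} is at most its left side.
This proves \eqref{eqn:decomposition}.
\end{proof}

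\begin{remark}
Parts 2 and 3 use continuity only to ensure that the first time $\sigma$ exists.
With suprema and infima in place of maxima and minima over time, they remain valid for an upper semicontinuous $r$, an arbitrary $q$, and any past-independent $J_0$.
\end{remark}

\subsection{Proof of Theorem \ref{thm:lattice}}\label{sec:proof-lattice}

\begin{proof}
The functional $J$ inherits from $J_1,\dots,J_N$ the properties of being real-valued, continuous, and past-independent.
Let $r^*=\max_i r_i$.

\smallskip
\noindent[Step 1]
We claim, as in \cite{source}, that
\begin{equation}\label{eqn:self}
J(\xs,t)=\max_{s\in[t,T]}\min\{r^*(\xs(s),s),Q(\xs,t,s),J(\xs,s)\}.
\end{equation}
If $J(\xs,t)\ge c$, then by \eqref{eqn:normal-form} there is an $A\in\mathcal{A}$ with $J_j(\xs,t)\ge c$ for all $j\in A$.
Let $s_j$ be a maximizing time in the definition of $J_j(\xs,t)$, and let $s=\min_{j\in A}s_j$.
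At this $s$, we have $r^*(\xs(s),s)\ge c$, $Q(\xs,t,s)\ge c$, and $J_j(\xs,s)\ge c$ for all $j\in A$.
So the right side of \eqref{eqn:self} is at least $c$.
Conversely, if $Q(\xs,t,s)\ge c$, then $J_j(\xs,s)\ge c$ implies $J_j(\xs,t)\ge c$ for each $j$.
By \eqref{eqn:normal-form}, $J(\xs,s)\ge c$ then implies $J(\xs,t)\ge c$.
This proves the claim.

Thus $J$ has the form \eqref{eqn:composite} with target function $r^*$ and downstream functional $J$ itself.
The two bounds in \eqref{eqn:bounds} are then identical, and
\begin{equation}\label{eqn:fixed-point}
V[J]=\VRA[\min\{r^*,V[J]\},q;T].
\end{equation}

\noindent[Step 2]
Fix $(x,t)$ and $i$, and let $m=\min\{r_i(x,t),q(x,t)\}$.
For any $\xs$ with $\xs(t)=x$, the choice $s=t$ in \eqref{eqn:composite} and the hypothesis give
\begin{equation*}
\min\{m,J_{0,i}(\xs,t)\}\le J_i(\xs,t)\le J_{0,i}(\xs,t).
\end{equation*}
So $J_i(\xs,t)$ and $J_{0,i}(\xs,t)$ have the same minimum with $m$.
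The map $z\mapsto\min\{m,z\}$ commutes with $p$ and with the infimum and supremum in \eqref{eqn:value}.
Hence $V[J](x,t)$ and $V[K_i](x,t)$ also have the same minimum with $m$.
Maximizing over $i$, we obtain
\begin{equation*}
\min\{q,r^*,V[J]\}=\min\Big\{q,\max_{i\in[N]}\min\{r_i,V[K_i]\}\Big\}.
\end{equation*}
Finally, $\JRA[\rho,q;T]$ depends on $\rho$ only through $\min\{q,\rho\}$, because $Q(\xs,t,s)\le q(\xs(s),s)$.
The theorem now follows from \eqref{eqn:fixed-point}.
\end{proof}

\end{document}
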